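# How Long Does HITSnDIFFs Take? A Sharp Spectral Gap and Near-Linear Total Time for the Consecutive Ones Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** HITSnDIFFs (HnD) ranks $m$ users from their answers to $n$ items with up to $k$ options each. Chen, Mitra, Ravi and Gatterbauer proved that it recovers the ranking, in linear time *per iteration*, when the response matrix has a unique ordering with the Consecutive Ones Property (C1P). Their theorem does not bound the number of iterations.

We show that the spectral gap governing HnD is $\Omega(1/(n\Gamma))$, where $\Gamma=\max\{mk,\,m^{3/2}k^{1/4}\}$, and that this order is attained for all $4\le k\le m$ and $n\ge3m$. For fixed $k$ in this range, the worst-case number of iterations is $\tilde\Theta(nm^{3/2})$. We then show that Lanczos iteration on the same matrix finds the exact ranking in $O(k\log m\log(mn))$ iterations. With recursion, the uniqueness assumption can be dropped. For fixed $k$, this gives a spectral algorithm that orders *every* consistent response matrix in near-linear *total* time.

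## I. Introduction

**Motivation.** We begin with a question that arises whenever a spectral ranking is computed.

*Example 1 (When to stop).* An instructor gives a quiz with four options per question and ranks her students with HnD. The answers happen to be perfectly consistent with ability, so the scores converge to the right order. After many rounds they hardly move. Can she stop? Two eigenvalues may be nearly equal, so that convergence is slow. Two limiting scores may also be nearly equal, so that a tiny error swaps two students.

**The total-time problem.** Chen et al. [1] introduced ability discovery, the task of ranking users from their responses alone. Their main theorem states that HnD recovers a unique C1P ordering of a matrix with equal row sums. Their running time is $O(mnt)$, and they assume that the number $t$ of iterations is much smaller than $m$ and $n$. We ask how large $t$ must be for the ranking to be exactly right.

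**Assumptions.** We study consistent responses and count operations in exact real arithmetic. Iterations start from a standard Gaussian score vector. We assume nothing about the spectrum.

**Our approach.** We replace scores by their cumulative sums. Averaging over the users who chose an option then becomes linear interpolation, and the target eigenvector becomes a concave function. This lets us bound both difficulties in Example 1.

**Contributions.**

(1) We determine the *worst-case spectral gap* up to a constant factor, and bound how close two distinct limiting scores can be (Theorem 1).

(2) We give upper and lower bounds on the *number of HnD iterations*, which match for fixed $k\ge4$. The assumption $t\ll m,n$ can fail already with four options (Theorem 2).

(3) We show that a Lanczos implementation needs only *polylogarithmically many iterations* for fixed $k$, and we *remove the uniqueness assumption* (Theorem 3).

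**Outline.** Section II fixes the setting. Section III states the results with proof sketches. Section IV covers further related work and Section V concludes. Appendix B has the complete proofs.

## II. Formal setup

### A. Consistent responses as interval partitions

The binary response matrix $\mathbf C$ has a row for each of $m\ge3$ users and a column for each option that somebody chose. We assume it is a *pre-P-matrix*: some ordering of its rows, called a *C1P ordering*, makes the ones in each column consecutive. "Unique" always means unique up to reversal.

For the analysis, number the users along a C1P ordering. The positions $0,\dots,m$ are *cuts*, and $1,\dots,m-1$ are the *inner* cuts. A column is a *block* $I=(a,b]=\{a+1,\dots,b\}$. It has *ends* $a,b$ and *covers* the cuts $l$ with $a<l<b$. An item is a partition of $[m]$ into at most $k\le m$ blocks. It is *trivial* if it has only one block.

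This includes every pre-P-matrix with constant row sum $n$, and so every instance of the theorem in [1]. Indeed, equally many blocks start and stop at each inner cut, so the blocks can be chained into $n$ partitions. The value $k=m$ is then always valid.

**Definition 1 (Connected, module).** $\mathbf C$ is *connected* if every inner cut is covered by a block other than $[m]$. A set $X$ of users is a *module* if every block is disjoint from $X$, lies inside $X$, or contains $X$.

An interval $(a,b]$ fails to be a module exactly when some block covers $a$ or $b$ and has an end strictly between them. Reversing an interval that is a module preserves C1P.

**Observation 1.** If the C1P ordering is unique, then no interval of $2$ to $m-1$ users is a module. Applying this to $(0,l]$, $(1,m]$ and $(0,2]$ shows:

1. Each cut $2\le l\le m-1$ is covered by a block $(a,b]$ with $a\ge1$.
2. $\mathbf C$ is connected.
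3. Some item has a cut at $1$.

### B. The update matrix

Let $\Pi_i$ be the orthogonal projection that averages a score vector within each block of item $i$. The update matrix of [1] is
$$\mathbf U=\mathbf C^{\rm row}(\mathbf C^{\rm col})^{\top}=\frac1n\sum_{i=1}^n\Pi_i .$$
It fixes the all-ones vector $\mathbf e$. On $\mathbf e^\perp$ it has eigenvalues $1\ge\lambda_2\ge\dots\ge\lambda_m\ge0$, with orthonormal eigenvectors $v_2,\dots,v_m$. After $t$ iterations from $s_0$, HnD holds $\mathbf U^ts_0$ up to a positive factor and an additive constant.

**State of the art on C1P.** Booth and Lueker [3] (BL) find C1P orderings in linear time, but give no ranking on other inputs. Atkins, Boman and Hendrickson [2] (ABH) give a spectral method that applies to all inputs. They prove that its eigenvector is monotone and, after a normalization, that its eigenvalue is simple. They resolve ties by recursion. These statements, like those in [1], concern exact eigenvectors. The implementation in [4] recognizes ties by a user-set tolerance. We know of no earlier polynomial worst-case bound on the gap of either spectral method.

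**Our goal.** We want bounds that depend only on $m$, $n$ and $k$. Throughout,
$$\Gamma=\max\{mk,\ m^{3/2}k^{1/4}\},\qquad \sigma=(mn)^{-2k-1}.$$

## III. The cost of spectral ranking

### A. Gap and separation

**Theorem 1 (Gap and separation).** *Let $\mathbf C$ be connected.*

*(a) We have $\lambda_2-\lambda_3\ge1/(3nm^4)$, and $v_2$ is monotone along every C1P ordering. Any two entries of $v_2$ are equal or differ by at least $\sigma$. Each class of equal entries is a module.*

*(b) If the C1P ordering is unique, then all entries of $v_2$ are distinct and*
$$\lambda_2-\lambda_3\ \ge\ \frac1{10\,n\Gamma}.$$

**Proof sketch.** A positive score difference spreads from a cut to the ends of the blocks covering it, and reaches every cut it can within $2k$ steps. This gives the separation. An energy identity gives the gap when $\lambda_2$ is close to its largest possible value. Otherwise, a maximum principle gives two bounds, one proportional to $|v_2(1)/v_2(m)|$ and one to its inverse. Their geometric mean produces $m^{3/2}k^{1/4}$. ∎

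The proof of (b) also gives a gap of at least $1/(10\Gamma)$ for the Laplacian used by ABH. The exponent in $\sigma$ must be linear in $k$. Both facts are shown in Appendix B.

### B. How many iterations HnD needs

**Theorem 2 (Iterations of HnD).**

*(a) Suppose the C1P ordering is unique. With probability at least $1-\varepsilon$, the HnD ranking is correct after*
$$O\big(n\Gamma\,(k\log(mn)+\log(1/\varepsilon))\big)$$
*iterations and remains correct.*

*(b) There are absolute constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$, $4\le k\le m$ and $n\ge3m$, some instance with a unique C1P ordering has $\lambda_2-\lambda_3\le1/(cn\Gamma)$. On this instance, the ranking after $t$ iterations is wrong with probability at least $c\exp(-t/(cn\Gamma))$.*

Thus, for fixed $k\ge4$, $n\ge3m$ and $\varepsilon\le1/(mn)$, the worst-case number of iterations is
$$\Theta\big(nm^{3/2}\log(1/\varepsilon)\big).$$
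For growing $k$, the two bounds match when $\varepsilon\le(mn)^{-k}$.

**Proof sketch.** Part (a) follows from Theorem 1. For (b) with small $k$, we tune two modes to nearly the same eigenvalue. One isolates the first user, and the other separates two large groups. A single item couples them weakly. For large $k$, a chain of equal groups suffices. ∎

### C. The algorithm "HnD-Lanczos"

Chen et al. also experiment with a Krylov solver for $\mathbf U$. The following version uses only products with $\mathbf C$ and $\mathbf C^\top$. It has an explicit iteration count and tie threshold, and it follows the recursion of [2].

> **Algorithm 1: HnD-Lanczos**
>
> 1. Delete all constant columns. If none remain, or there are at most two users, return any order.
> 2. If the user–option graph is disconnected, take its components as *parts*, in any order.
> 3. Otherwise, run $D=O(k\log m\log(mn)+\log(1/\varepsilon))$ Lanczos steps for $\mathbf U$ on $\mathbf e^\perp$. Sort the users by the top unit Ritz vector. Start a new part at each gap larger than $\sigma/2$.
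> 4. Recurse on the parts and concatenate the results.

**Theorem 3 (Near-linear total time).** *With probability at least $1-\varepsilon$, Algorithm 1 returns a C1P ordering. It uses $O(mnD)$ operations if the ordering is unique, and $O(kmnD)$ operations in general.*

**Proof sketch.** A trace bound shows that only $O(k\log m)$ eigenvalues exceed $\lambda_2/2$. A polynomial can vanish on those other than $\lambda_2$, and by Theorem 1 each root costs only $O(\log(mn))$ further iterations. In each recursive call every surviving item loses an option, so the depth is at most $k$. ∎

### D. Complexity comparison

The table takes fixed $k\ge4$ and $\varepsilon=1/(mn)$. The lower bound assumes $n\ge3m$.

| Method | Total time on C1P inputs | Needs uniqueness | Ranks other inputs |
|---|---|---|---|
| BL [3] | $O(mn)$ | no | no |
| HnD, as analyzed in [1] | $O(mnt)$, no bound on $t$ | yes | yes |
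| HnD, Theorem 2 | $\Theta(m^{5/2}n^2\log(mn))$ | yes | yes |
| HnD-Lanczos, Theorem 3 | $O(mn\log m\log(mn))$ | no | yes |

On other inputs the spectral methods are heuristics.

## IV. Additional related work

**Spectral ordering.** Iterating $\mathbf U$ is Hill's reciprocal averaging [5], whose ordering properties were studied by Schriever [6]. Fogel et al. [7] bound the gap of a particular similarity matrix built from pairwise comparisons. Natik and Smith [8] prove consistency of spectral seriation for a fixed graphon, with constants that depend on it. Spielman and Teng [9] approximate Fiedler vectors in near-linear time, but their guarantee concerns the Rayleigh quotient and not the order of the entries.

**Tools we borrow.** Applying Perron–Frobenius to score differences is the idea of [2] and [1]. Passing to cumulative sums is Siegmund duality [10]. Dividing by the principal eigenfunction is Doob's transform; see [11] for its quantitative use. Lemma 2 rests on a discrete Picone identity, and Lemma 4 ends with a Barta-type comparison. Placing polynomial roots at unwanted eigenvalues is standard in Lanczos analysis [12], [13].

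## V. Conclusions

We turned the per-iteration guarantee for HnD into bounds on total time. Power iteration can be far slower than linear. For fixed $k$, Lanczos iteration on the same matrix takes near-linear time and needs no uniqueness assumption. We have not analyzed floating-point errors. We also leave open whether the term $k\log(mn)$ in Theorem 2(a) is needed.

## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $y$, $Y$ | differences $y(l)=v_2(l+1)-v_2(l)$, and their sum |
| $h$, $g$ | negated cumulative sums of $v_2$ and $v_3$ |
| $\varphi$ | the ratio $g/h$ on inner cuts |
| $\alpha$, $\omega$, $h^*$ | $h(1)$, $h(m-1)$, $\max h$ |
| $f_I$ | $f$ with its values on $[a,b]$ replaced by the chord, where $I=(a,b]$ |
| $L$, $M$ | the operator $f\mapsto\sum_I(f-f_I)$, and its least eigenvalue |
| $\delta$ | $n(\lambda_2-\lambda_3)$ |
| $\zeta_c$ | the indicator of $(c,m]$, centered and scaled to unit length |

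## Appendix B. Proofs

Sections B.1–B.3 assume that $\mathbf C$ is connected.

### B.1 Cumulative scores

**Lemma 1.** *The vector $v_2$ can be chosen nondecreasing. If a block covers $l$ and has the inner cut $j$ as an end, written $l\to j$, then $y(j)\ge y(l)/(mn)$.*

*Proof.* The difference of $\Pi_iv$ at $j$ is zero unless item $i$ has blocks $(a,j]$ and $(j,b]$. In that case it equals
$$\sum_{a<l\le j}\frac{l-a}{j-a}\,\big(v(l+1)-v(l)\big)+\sum_{j<l<b}\frac{b-l}{b-j}\,\big(v(l+1)-v(l)\big).\tag{1}$$
So $\mathbf U$ acts on differences by a nonnegative matrix, whose eigenvalues are $\lambda_2,\dots,\lambda_m$. By Perron–Frobenius we may take $y\ge0$. Then (1) gives $y(j)\ge\lambda_2y(j)\ge y(l)/(mn)$. ∎

Identify $v\in\mathbf e^\perp$ with the function $f(l)=-\sum_{p\le l}v(p)$, which vanishes at $0$ and $m$. The inner product becomes $\langle f,f'\rangle=\sum_p\nabla f(p)\nabla f'(p)$, where $\nabla f(p)=f(p)-f(p-1)$. Averaging $v$ over $I$ turns $f$ into $f_I$. Define
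$$Lf=\sum_I(f-f_I).$$
Here and through B.4, blocks are those of the nontrivial items, counted with multiplicity. On $\mathbf e^\perp$, the operators $L$ and $n(\mathrm{Id}-\mathbf U)$ differ by a multiple of the identity. Hence
$$Lh=Mh,\qquad Lg=(M+\delta)g .$$

We have $y(l)=2h(l)-h(l-1)-h(l+1)$ and $\langle h,f\rangle=\sum_l y(l)f(l)$. So $h$ is concave, and positive on inner cuts. In particular, $h(l)/l$ is nonincreasing and $h(l)/(m-l)$ is nondecreasing. On inner cuts this gives
$$\frac{\omega l}{m-1}\le h(l)\le\alpha l,\qquad \frac{\alpha(m-l)}{m-1}\le h(l)\le\omega(m-l).\tag{2}$$

For any function $f$, any interval $I=(a,b]$ and $a\le l\le b$,
$$(f-f_I)(l)=\sum_{a<j<b}G_{a,b}(l,j)\,\big(2f(j)-f(j-1)-f(j+1)\big),\tag{3}$$
where $G_{a,b}(l,j)=(\min(l,j)-a)(b-\max(l,j))/(b-a)$. Taking $f=h$ and $I=[m]$ gives
$$h^*\le mY/4,\qquad \sum_jj\,y(j)=m\omega.\tag{4}$$
If $I$ covers the cuts $r\le r'$, then telescoping and $h\ge h_I$ give
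$$\sum_{j=r}^{r'}y(j)\le(h-h_I)(r)+(h-h_I)(r').\tag{5}$$
For a block $I$, each term on the right is at most $Mh^*$, because $h-h_I\le Lh$.

### B.2 A first gap bound

**Lemma 2.** *Let $\rho$ be the minimum of $h_I(l)/h(l)$ over all blocks and inner cuts. Then*
$$\delta\ge\frac{4\rho Mh^*}{5mY}.$$

*Proof.* Extend $\varphi$ arbitrarily to $0$ and $m$. Put $F=\varphi^2h$, $B_p=h(p-1)h(p)(\nabla\varphi(p))^2$ and $B=\sum_pB_p$. For any two cuts, expanding both sides shows
$$(g(b)-g(a))^2=h(a)h(b)(\varphi(b)-\varphi(a))^2+(h(b)-h(a))(F(b)-F(a)).$$
Write $Q_I=h(a)h(b)(\varphi(b)-\varphi(a))^2/(b-a)$. It follows that
$$\|g\|^2=B+\langle h,F\rangle,\qquad \langle g-g_I,g\rangle=\langle h-h_I,F\rangle+\sum_{p\in I}B_p-Q_I .$$
Sum the second identity over blocks and use $\langle Lh,F\rangle=M(\|g\|^2-B)$. This gives
$$\delta\|g\|^2=\sum_I\Big(\sum_{p\in I}B_p-Q_I\Big)-MB.\tag{6}$$

If $h(a)h(b)>0$, telescoping gives $\sum_{p\in I}1/(h_I(p-1)h_I(p))=(b-a)/(h(a)h(b))$. By Cauchy–Schwarz, every interval $I$ therefore satisfies
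$$Q_I\le\sum_{p\in I}h_I(p-1)h_I(p)(\nabla\varphi(p))^2 .\tag{7}$$
This is trivial when $h(a)h(b)=0$.

Let $d_I=1-h_I/h$ on inner cuts. It vanishes at cuts not covered by $I$, and $\sum_Id_I=M$. Since $B_1=B_m=0$, inequality (7) turns (6) into
$$\delta\|g\|^2\ge\sum_{p=2}^{m-1}B_p\Big(\sum_I\big[1-(1-d_I(p-1))(1-d_I(p))\big]-M\Big).$$
The factor multiplying $B_p$ equals $\sum_Id_I(p)(1-d_I(p-1))\ge\rho M$. Hence $\delta\|g\|^2\ge\rho MB$.

Now let $h(l_0)=h^*$. Applying (7) to the interval between $l$ and $l_0$ gives $h(l)h^*(\varphi(l)-\varphi(l_0))^2\le mB$. As $g\perp h$,
$$\|g\|^2\le\|g-\varphi(l_0)h\|^2=B+\sum_ly(l)h(l)(\varphi(l)-\varphi(l_0))^2\le B+\frac{mY}{h^*}B.$$
By (4), this is at most $5mYB/(4h^*)$, and the lemma follows. ∎

### B.3 Proof of Theorem 1(a)

**The gap.** Every inner cut is covered, so (5) gives $Y\le2mMh^*$. Every block has an inner end $c$. Concavity gives $h(c)\ge h^*/m$, and the chord puts weight at least $1/m$ on $c$ at each covered cut. Hence $\rho\ge m^{-2}$, and Lemma 2 yields $\delta\ge1/(3m^4)$.

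In particular, $\lambda_2$ is simple and positive. By Lemma 1, $v_2$ is then monotone along every C1P ordering.

**Separation.** Let $l^*$ maximize $y$. Since $v_2(m)-v_2(1)\ge m^{-1/2}$, we have $y(l^*)\ge m^{-3/2}$. Fix another inner cut $j$. If no item has a cut at $j$, then $y(j)=0$ by (1). Otherwise, let $Z$ be the cut set of such an item, including $0$ and $m$.

Let $R_t$ be the set of cuts reachable from $l^*$ by at most $t$ arrows. While $j\notin R_t$, let $a<j<b$ be the nearest members of $R_t\cup\{0,m\}$. Consider the potential
$$|Z\cap[a,b]|+|Z\cap(a,b)|\in[2,2k].$$
If $(a,b]$ is not a module, the next step reaches $j$ or lowers the potential:

- If $a\notin Z$, there is an arrow from $a$ to the next member of $Z$, which is at most $j$. This reaches $j$ or lowers the second term. The case $b\notin Z$ is symmetric.
- If $a,b\in Z$, some block gives an arrow from $a$ or $b$ to a cut strictly between them. This reaches $j$ or lowers the first term.

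So either $j\in R_{2k-1}$, or some $(a,b]$ along the way is a module. In the first case, Lemma 1 gives $y(j)\ge m^{-3/2}(mn)^{-(2k-1)}\ge\sigma$.

In the second case, reverse the module. The vector $v_2$ is monotone in the new ordering too. It still increases strictly at $l^*$, which is not strictly between $a$ and $b$. So it is nondecreasing in both orderings, and therefore constant on $(a,b]$. Thus $y(j)=0$.

**Ties.** Let $(a,b]$ be a class of equal entries. Then $y$ is positive at each of $a,b$ that is inner. If the class were not a module, Lemma 1 would make $y$ positive at a cut strictly between them. ∎

*Remark (the exponent in $\sigma$).* Let $m=2k-1$ and $n\ge3$. Take one item cut at all even positions, one cut at all odd positions, and $n-2$ items cut only at $m-1$. The ordering is unique and $n\lambda_2\ge n-2$. By (1), $(n-2)\max_{l\le j}y(l)\le2\max_{l\le j+1}y(l)$ for $j\le m-2$. Hence $y(1)\le2\,(2/(n-2))^{2k-3}$.

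### B.4 Proof of Theorem 1(b)

Assume the ordering is unique. Observation 1 and part (a) give $y>0$, so $h$ is strictly concave. Reverse the numbering if necessary so that $q=\alpha/\omega\ge1$. By (2), $q\le m$.

Call a block $(0,c]$ a *prefix*, and let $N=\sum_{I\text{ not a prefix}}(h-h_I)$.

**Lemma 3.** *The cuts $2,\dots,m-1$ split into at most $2k-3$ runs of consecutive cuts, each covered by a single non-prefix block. Consequently $Y\le4kMh^*$, and for $2\le r\le r'\le m-1$,*
$$\sum_{i=r}^{r'}y(i)\le4k\max_{r\le i\le r'}N(i).\tag{8}$$

*Proof.* Take an item with a cut at $1$. Its blocks other than $(0,1]$ cover at most $k-1$ runs. Each of its at most $k-2$ other inner cuts is covered by a non-prefix block, by Observation 1. Applying (5) to the intersection of each run with $[r,r']$ proves (8). For the bound on $Y$, apply (5) to all runs and to the cut $1$. ∎

If $M\le1/2$, then $\rho\ge1-M\ge1/2$, and Lemmas 2 and 3 give $\delta\ge1/(10mk)$. **From now on, assume $M\ge1/2$.**

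Say that a set $\Omega$ of inner cuts has *rate* $\gamma$ if some $f\ge0$ with $f(0)=f(m)=0$ satisfies $f>0$ and $Lf\ge(M+\gamma)f$ on $\Omega$. The empty set has every rate.

**Lemma 4.** *If, for some inner cut $j$, both $\{l<j\}$ and $\{l>j\}$ have rate $\gamma$, then $\delta\ge\gamma$.*

*Proof.* We first show that $v_3$ can be chosen so that $\varphi$ is nondecreasing. For functions $u$ on inner cuts, define
$$Ku=Mu-\frac{L(uh)}h=\sum_I\frac{(uh)_I-u\,h_I}{h}.$$
Let $u$ be the indicator of $\{l>i\}$. The term of $I=(a,b]$ vanishes unless $a\le i<b$. In that case it equals
$$\frac{(l-a)h(b)}{(b-a)h(l)}\ \text{ for }a<l\le i,\qquad -\frac{(b-l)h(a)}{(b-a)h(l)}\ \text{ for }i<l<b,$$
and is zero elsewhere. By concavity, $(l-a)/h(l)$ is nondecreasing and $(b-l)/h(l)$ is nonincreasing on $(a,b)$. So $Ku$ can decrease only between $i$ and $i+1$.

Since $K$ annihilates constants, it acts on differences. We have just shown that this action has nonnegative off-diagonal entries. Its largest eigenvalue is $-\delta$. Perron–Frobenius therefore gives a nonconstant, nondecreasing $\varphi$ with $K\varphi=-\delta\varphi+\text{const}$. As $\delta>0$, we can shift $\varphi$ to remove the constant. Then $g=\varphi h$ satisfies $Lg=(M+\delta)g$. From $0=\langle h,g\rangle=\sum_l y(l)h(l)\varphi(l)$ we get $\varphi(1)<0<\varphi(m-1)$.

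If $\varphi(j)\le0$, let $\Omega=\{l>j\}$. Otherwise, let $\Omega=\{l<j\}$ and replace $g$ by $-g$. In both cases, $g\le0$ off $\Omega$ and $g>0$ somewhere on $\Omega$.

Let $f$ witness the rate of $\Omega$, and let $x=\max_\Omega g/f>0$ be attained at $l$. Then $xf-g$ is nonnegative and vanishes at $l$, so $L(xf-g)(l)\le0$. Therefore $(M+\gamma)g(l)\le xLf(l)\le(M+\delta)g(l)$. ∎

**Lemma 5.** $\delta\ge1/(2qm)$.

*Proof.* Let $j$ be the least cut such that $(j,m]$ is a block.

For $\{l>j\}$, let $f=h$ on this set and $f=0$ elsewhere. For $l>j$, (2) gives
$$(L-M)f(l)=\sum_I(h-f)_I(l)\ge\frac{h(j)(m-l)}{m-j}\ge\frac qm\,f(l).$$

For $\{l<j\}$, let $f=h-u$, where $u(l)=\omega l/(m-1)$ for $l<m$ and $u(m)=0$. Then $f\ge0$, and $f>0$ on this set by strict concavity. No block covering a cut $l<j$ ends at $m$, so $Lu(l)=0$. Hence
$$(L-M)f(l)=Mu(l)\ge\frac{M}{qm}\,f(l).$$
Both rates are at least $1/(2qm)$, so Lemma 4 applies. ∎

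**Lemma 6.** *With $\theta=1/(8mk)$, we have $\delta\ge\min\{\theta,\ q/(22m^2\sqrt k)\}$.*

*Proof.* Let $W(l)$ count the prefixes covering $l$. This is nonincreasing, and $W(m-1)=0$. Let $j$ be the first inner cut with $W(j)\le M+\theta$.

If $j>1$, the indicator $f$ of the inner cuts below $j$ satisfies $Lf\ge W(j-1)>M+\theta$ on those cuts. So $\{l<j\}$ has rate $\theta$. It remains to treat $\{l>j\}$.

*Step 1: an auxiliary function.* Put $P=N+\theta h$. With $c$ ranging over the prefixes $(0,c]$, the equation $Lh=Mh$ reads
$$P(l)=(M+\theta-W(l))\,h(l)+l\sum_{c>l}\frac{h(c)}c.\tag{9}$$
Equivalently, $P(l)/l=\Phi(h(l)/l)$, where
$$\Phi(x)=(M+\theta)x-\sum_c\big(x-h(c)/c\big)_+ .$$
The function $\Phi$ is concave, vanishes at $0$, and is nondecreasing on $[0,h(j)/j]$. Hence $P/h$ is nondecreasing on all inner cuts, and $P(l)/l$ is nonincreasing for $l\ge j$. Comparing with $l=m-1$ gives
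$$P(l)\ge\frac{\omega l}{2m}\qquad(l\ge j).\tag{10}$$

*Step 2: distance from a chord.* Let $\tau(l)=\alpha(m-l)/(m-1)$ on $[1,m]$. We claim that
$$h(l)-\tau(l)\le10m\sqrt k\,P(l)\qquad(l>j).\tag{11}$$
By (3), the left side is at most $\sum_{i\ge2}\min(i,l)\,y(i)$. Put $\beta=m/(2\sqrt k)$. If $l\ge\beta$, then (4) and (10) bound this sum by
$$(l/\beta)\,m\omega\le4m\sqrt k\,P(l).$$
If $l<\beta$, the same bound holds for the terms with $i>\beta$. We bound the other terms using (8) and $N\le P$:

- For $i\le l$, we have $P(i)\le P(l)h(i)/h(l)\le P(l)(m-i)/(m-l)\le2P(l)$. These terms total at most $8k\beta P(l)$.
- For $l<i\le\beta$, we have $P(i)\le P(l)\beta/l$. These terms total at most $4k\beta P(l)$.

Since $12k\beta=6m\sqrt k$, this proves (11).

*Step 3: the witness.* On $[1,m]$, define
$$E(l)=\sum_{[r,r']}\big(G_{1,m}(l,r)+G_{1,m}(l,r')\big),$$
where the sum is over the runs of Lemma 3. This function is concave, and $0\le E(l)\le4kl(m-l)/(m-1)$. If $l$ lies in the run $[r,r']$ with covering block $I=(a,b]$, then (3) gives
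$$(E-E_I)(l)\ge G_{a,b}(l,r)+G_{a,b}(l,r')\ge1.\tag{12}$$

Let $\psi=\tau-\theta\alpha E$ on $[1,m]$, let $\psi(0)=0$, and put $f=h-\psi$. Then $0\le\tau(l)-\psi(l)\le l\tau(l)/(2m)$. So $f\ge0$, and $f>0$ on the cuts $2,\dots,m-1$. By (2), we also have $\psi\ge\tau/2\ge qh/(2m)$ on inner cuts.

Fix an inner cut $l>j$. By (10), $\tau(l)-\psi(l)\le l\alpha/(2m)\le l\omega/2\le mP(l)$. With (11), this gives $f(l)\le11m\sqrt k\,P(l)$.

Since $\tau$ is linear and $E$ is concave on $[1,m]$, (12) shows that the non-prefix blocks contribute at most $-\theta\alpha\le-\theta\psi(l)$ to $L\psi(l)$. Therefore
$$(L-M)f(l)=M\psi(l)-L\psi(l)\ge(M+\theta-W(l))\,\psi(l)+l\sum_{c>l}\frac{\psi(c)}c.$$
All coefficients on the right are nonnegative. Comparison with (9) now gives
$$(L-M)f(l)\ge\frac q{2m}P(l)\ge\frac{q}{22m^2\sqrt k}\,f(l).$$
Lemma 4 completes the proof. ∎

By Lemmas 5 and 6, either $\delta\ge1/(8mk)$ or
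$$\delta^2\ge\frac1{2qm}\cdot\frac q{22m^2\sqrt k}=\frac1{44\,m^3\sqrt k}.$$
In every case $\delta\ge1/(10\Gamma)$, which proves Theorem 1(b). ∎

*Remark (ABH).* For each column $I$, add $|I|-1$ items that consist of $I$ and singletons. For the enlarged instance, $n(\mathrm{Id}-\mathbf U)$ is the Laplacian of the original $\mathbf C\mathbf C^\top$. The bound on $\delta$ used $k$ only for the one item chosen in Lemma 3, and that item is still present. So the second and third smallest eigenvalues of this Laplacian differ by at least $1/(10\Gamma)$.

### B.5 Proof of Theorem 2

**Part (a).** The coordinates $\xi_i=\langle s_0,v_i\rangle$, $i\ge2$, are independent standard Gaussians. With probability at least $1-\varepsilon$, both $|\xi_2|\ge\varepsilon/2$ and $\|\xi\|^2\le2m/\varepsilon$ hold. Then
$$|\xi_2|/\|\xi\|\ge\chi:=\varepsilon^2/(3\sqrt m).\tag{13}$$
The centered iterate is a multiple of $v_2+z$, where $\|z\|\le(\lambda_3/\lambda_2)^t/\chi\le e^{-t/(10n\Gamma)}/\chi$. By Theorem 1, the ranking is correct whenever $\|z\|<\sigma/2$. This holds for all $t>10n\Gamma\ln(2/(\sigma\chi))$.

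**Part (b): reduction.** It suffices to construct an instance with a unique ordering such that
$$\delta=O(1/\Gamma),\qquad\lambda_3\ge\tfrac12,\qquad \min_{p\in\{1,m\}}|v_3(p)/v_2(p)|\le A\tag{14}$$
for an absolute constant $A\ge1$. Here $v_3$ is chosen as in Lemma 4.

Indeed, let $s$ be nonconstant and monotone, with differences $d$. Then
$$\frac{\langle s,v_3\rangle}{\langle s,v_2\rangle}=\frac{\sum_ld(l)h(l)\varphi(l)}{\sum_ld(l)h(l)}\in[\varphi(1),\varphi(m-1)]=\Big[\frac{v_3(1)}{v_2(1)},\frac{v_3(m)}{v_2(m)}\Big].$$
For $s=\mathbf U^ts_0$, the left side is $(\lambda_3/\lambda_2)^t$ times a standard Cauchy variable. It falls outside this interval with probability at least
$$\frac1\pi\arctan\frac{(\lambda_3/\lambda_2)^t}A\ge\frac{(\lambda_3/\lambda_2)^t}{4A}\ge\frac{e^{-2\delta t/n}}{4A}.$$

**The instances.** Choose a set $Z$ of $k-2$ inner cuts, which divides the users into *segments*, and a subset $J\subseteq Z$. Use these items:

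- For every inner cut $j$, one item with cuts $Z\cup\{j\}$.
- For every $j\in J$, one item with cuts $(Z\setminus\{j\})\cup\{j-1,j+1\}$. Its block $\{j,j+1\}$ is a *link*.
- In Case 2 only, one *special* item whose only inner cut is $m-1$.
- Copies of the item with cuts $Z$, bringing the total to $n$. There are at least $m$ of them.

Each item has at most $k$ blocks. Outside the special item, all blocks except links lie inside segments. For $j\notin Z$, the pair $\{j,j+1\}$ is an intersection of two blocks. So these pairs, and the links, are adjacent in every C1P ordering.

**Case 1: $k>m^{2/3}/3$.** Here $\Gamma=\Theta(mk)$. Take $J=Z$ and segments of size at least $m/(2k)$. All consecutive pairs are forced to be adjacent, so the ordering is unique.

If $v$ equals $a_i$ on segment $i$, then
$$n\langle v,(\mathrm{Id}-\mathbf U)v\rangle=\tfrac12\sum_i(a_{i+1}-a_i)^2,\qquad \|v\|^2\ge\frac m{2k}\sum_i a_i^2.$$
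The three smallest Laplacian eigenvalues of a path on $k-1$ vertices are $O(k^{-2})$. By the min–max principle, $n(1-\lambda_3)=O(1/(mk))$.

Any two users are joined by a chain of at most $2k$ distinct segments and links. Within one block, the squared difference of two scores is at most twice the block's contribution to the quadratic form. Cauchy–Schwarz now gives
$$(\max v_3-\min v_3)^2\le4kn(1-\lambda_3)=O(1/m).$$
One end of $v_2$ has absolute value at least $m^{-1/2}$, so (14) holds.

**Case 2: $k\le m^{2/3}/3$.** Put $\kappa=k^{1/4}m^{-1/2}$. Then $\Gamma=\kappa m^2$ and $m^{-1/2}\le\kappa\le m^{-1/3}$. With $\ell=k-3$, take
$$J=\{b+1,\dots,b+\ell\},\qquad Z=\{1\}\cup J,$$
where $b$ is the largest integer such that
$$S_b:=2\sum_{j=b+1}^{b+\ell}\Big(\frac{j-1}{m-1}\Big)^2\le1-\kappa .$$
For large $m$ we have $S_\ell\le8\ell^3/(m-1)^2<1/2$, so $b\ge\ell$. It follows that $b=\Theta(m/\sqrt k)$ and $b+\ell\le m/\sqrt2+\ell\le0.8m$. Since $S_{b+1}-S_b=O(\ell b/m^2)=O(\kappa^2)$, we get $S_b=1-\kappa+O(\kappa^2)$.

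Users $2,\dots,m$ are forced into a contiguous path. The block $(0,m-1]$ then forces user $1$ next to user $2$, so the ordering is unique.

Let $L_0=\sum_i(\mathrm{Id}-\Pi_i)$, summed over the non-special items, and let $\zeta=\zeta_{m-1}$. On $\mathbf e^\perp$,
$$n(\mathrm{Id}-\mathbf U)=\mathrm{Id}+L_0-\zeta\zeta^\top.\tag{15}$$
The operator $L_0$ annihilates $\zeta_1$, and $\langle\zeta,\zeta_1\rangle=1/(m-1)$. It is positive definite on the orthogonal complement $V=\{v\perp\mathbf e:v(1)=0\}$. Let $\zeta_V$ be the projection of $\zeta$ onto $V$, and put $R(z)=\langle\zeta_V,(L_0-z)^{-1}\zeta_V\rangle$. We claim that
$$R(0)=1-\kappa+O(\kappa^2),\qquad R'(0)=\Theta(\kappa^2m^2).\tag{16}$$

To see this, let $u\in V$ solve $L_0u=\mathbf e_m-(\mathbf e-\mathbf e_1)/(m-1)$, where $\mathbf e_p$ is a coordinate vector. Then $R(0)=\frac m{m-1}u(m)$ and $R'(0)=\frac m{m-1}\|u\|^2$. Summing the equation over users $1,\dots,j$ gives
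$$u(j+1)-u(j)=\frac{2(j-1)}{m-1}\qquad(j\in J).$$
So each link contributes at most $1$ in absolute value to any coordinate of $L_0u$.

Only two segments have more than one user. On each, the part of $L_0$ coming from blocks inside the segment maps $u$ to a vector of norm $O(1)$. That part is at least $m\cdot\mathrm{Id}$ on mean-zero vectors, because of the copies. So $u$ varies by $O(1/m)$ on each segment.

Thus $u$ is entrywise within $O(1/m)$ of the step vector in $V$ with the displayed jumps. The last entry of that vector is $S_b$, which gives $R(0)$. Its jumps total $\Theta(\sqrt k)$. They separate the $b$ users $2,\dots,b+1$ from the last $m-b-\ell\ge m/5$ users, with fewer than $b$ users between. Hence $\|u\|^2=\Theta(bk)=\Theta(\kappa^2m^2)$, proving (16).

Now suppose that
$$R(z)-\frac1{(m-1)^2z}=1.\tag{17}$$
Then $1+z$ is an eigenvalue of (15), with eigenvector $(L_0-z)^{-1}\zeta$. Here the inverse is taken on the $L_0$-invariant subspace generated by $\zeta$. By continuity, (17) has a root $z_-<0$ and a root $z_+$ between $0$ and the first pole of $R$. The operator (15) has at most one eigenvalue below $1$. So $z_-$ belongs to $v_2$, and $\delta\le z_+-z_-$.

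Below its first pole, $R$ is increasing and convex. For large $m$, (16) and (17) therefore give
$$\frac1{(m-1)^2|z_-|}\ge1-R(0)\ge\frac\kappa2,\qquad R'(0)\,z_+\le2\kappa+\frac1{(m-1)^2z_+}.$$
So $|z_-|$ and $z_+$ are both $O(1/(\kappa m^2))=O(1/\Gamma)$. Also $\lambda_3\ge1-(1+z_+)/n\ge1/2$.

Finally, the $\zeta_1$-component of $(L_0-z_-)^{-1}\zeta$ is $1/((m-1)|z_-|)=\Omega(\kappa m)$. Its $V$-component has norm at most $\sqrt{R'(0)}=O(\kappa m)$. Hence $|v_2(1)|=\Omega(1)$, and (14) holds. ∎

### B.6 Proof of Theorem 3

**Lemma 7.** *If $\mathbf C$ is connected, at most $12k\log_2m$ of the eigenvalues $\lambda_2,\dots,\lambda_m$ exceed $\lambda_2/2$.*

*Proof.* Let $n'$ be the number of nontrivial items. The trace of $\mathbf U$ on $\mathbf e^\perp$ is at most $kn'/n$.

Choose an inner cut $c_i$ of each nontrivial item, so that $\Pi_i\zeta_{c_i}=\zeta_{c_i}$. For $c\le c'$, direct calculation gives
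$$\langle\zeta_c,\zeta_{c'}\rangle^2=\frac{c/(m-c)}{c'/(m-c')}.$$
The ratios $c_i/(m-c_i)$ lie in at most $3\log_2m$ ranges of the form $[x,2x)$. Take a cut $c_i$ from the most populated range. Then
$$\lambda_2\ge\langle\zeta_{c_i},\mathbf U\zeta_{c_i}\rangle\ge\frac{n'}{6n\log_2m}.$$
So the trace is at most $6k\lambda_2\log_2m$, and the claim follows. ∎

**One Lanczos call.** Let $\mathbf C$ be connected and assume (13). Put $\gamma_0=1/(3nm^4)$ and $\eta=\sigma\chi\gamma_0/100$. Consider the polynomial
$$p(x)=\Big(\frac x{\lambda_2}\Big)^t\prod_{i\ge3:\ \lambda_i>\lambda_2/2}\frac{x-\lambda_i}{\lambda_2-\lambda_i}.$$
It satisfies $p(\lambda_2)=1$. By Theorem 1(a) and Lemma 7,
$$|p(\lambda_i)|\le2^{-t}\gamma_0^{-12k\log_2m}\qquad(i\ge3).$$
Take the least $t$ that makes this at most $\eta\chi$, and set $D=t+\lceil12k\log_2m\rceil+1$. This depends only on $m,n,k,\varepsilon$ and has the order stated in Algorithm 1.

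The Krylov space then contains a vector $v_2+z$ with $z\perp v_2$ and $\|z\|\le\eta$. So the top Ritz value is at least $\lambda_2-\eta^2$. With a suitable sign, its unit Ritz vector $w$ satisfies
$$\|w-v_2\|\le\eta\sqrt{2/\gamma_0}\le\sigma\chi/100.$$

The vector $w$ need not be computed exactly. Bisection on the tridiagonal Lanczos matrix finds a shift that exceeds the top Ritz value by at most $\eta^2$. All other Ritz values are at most $\lambda_3$, by interlacing. The normalized start has overlap at least $\chi/2$ with $w$. One shifted inverse iteration from that start thus gives a multiple of $w+z'$, with $\|z'\|\le4\eta^2/(\gamma_0\chi)\le\sigma/100$.

After normalization, the result is within $\sigma/8$ of $\pm v_2$. By Theorem 1(a), Step 3 therefore finds exactly the classes of equal entries of $v_2$, in their correct order.

Each Lanczos step costs $O(mn)$. The tridiagonal matrix has size less than $m$, so bisection and the solve cost $O(m\log(1/\eta))$. Including sorting, the call costs $O(mnD)$. If the ordering is unique, all classes are singletons and we are done.

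**Recursion.** The parts found in Steps 2 and 3 are proper modules. Every block lies inside a part or is a union of consecutive parts. So concatenating any C1P orderings of the parts gives a C1P ordering of the whole.

If an item is nontrivial on a part $X$, then all its blocks that meet $X$ lie inside $X$. It therefore loses at least one block when restricted to $X$. So there are at most $k$ levels of recursion, and the parts on one level are disjoint.

There are fewer than $m$ Lanczos calls in total. Run each with failure probability $\varepsilon/m$, which does not change the order of $D$. The total cost is $O(kmnD)$, and the total failure probability is at most $\varepsilon$. ∎
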